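\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\vc}{\operatorname{vc}}
\allowdisplaybreaks

\begin{document}

\title{\bf The computational price of reduced-rank prediction of multiple binary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
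\maketitle

\begin{abstract}
This paper asks whether the fast rate of reduced-rank classification can be reached by an efficient method. Consider $n$ units and $n$ binary responses with a Bayes matrix of constant rank, under a margin condition. Exhaustive search has excess risk $O(\log n/n)$. A convex hinge-loss estimator attains the much slower rate $n^{-1/(V+1)}$, where $V$ is the VC dimension of the matrix of Bayes labels. Our main result is a nearly matching barrier. For $V\ge8$ and a large enough constant rank, no statistical query method with polynomially many queries improves on $n^{-1/(V-7)}$. Any method that does improve on it solves a testing problem on which all polynomials of degree $c\log^2n$ fail. In these models of computation, the exponent of the rate therefore tends to zero as the rank grows. We also show that many responses allow new units to be predicted in polynomial time with vanishing excess risk, for any distribution of the covariates. With one response this is known to be cryptographically hard.
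\end{abstract}

\paragraph*{Keywords:} binary responses, low-rank predictors, margin assumption, VC dimension, statistical queries, low-degree polynomials.

\section{Introduction}

Reduced-rank regression lets many responses share information through a coefficient matrix of low rank. For binary responses it is usually combined with a logistic likelihood \cite{luo2018,park2024}. Mai \cite{mai2023} proposed to drop the likelihood and to study the misclassification error directly. For $n$ units, $p$ covariates, $q$ responses and a Bayes matrix of rank $r$, that paper states a risk bound for a hinge-loss Gibbs posterior. The bound is $2.5$ times the Bayes risk, plus a term of order $r(p+q)/(nq)$ up to logarithms. The posterior is approximated by Langevin Monte Carlo, with no bound on the running time. The goal set in \cite{mai2023} is a small \emph{excess} risk, and a multiple of the Bayes risk does not provide this when the labels are noisy. The basic question is thus left open: how small can an efficient method make the excess risk?

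Without a limit on computation, counting sign patterns \cite{srebro2004} and using the margin condition \cite{massart2006} gives the fast rate. Alquier, Cottet and Lecu\'e \cite{alquier2019} obtain fast rates from a convex program when the $\pm1$ matrix of Bayes labels itself has low rank. Taking signs can turn rank two into full rank, so this does not settle the question.

Two kinds of hardness results come close. First, for one response with bounded label noise, an error near the noise bound is attainable in polynomial time \cite{dgt2019,dkt2021}. An error near the Bayes risk is out of reach for statistical queries \cite{dk2022,nasser2022}, and for all efficient algorithms under a lattice assumption \cite{dkmr2022}. A matrix of rank $r$ has room for only $r$ independent hard responses, however, so these results give an average excess risk of order at most $r/q$. Second, there are low-degree barriers for graphon estimation \cite{luogao2023,chin2025}. The bound of Luo and Gao \cite{luogao2023} for a planted partition into $k$ groups is $\min(k/n,1/k)$ up to logarithms. It suggests a barrier at $n^{-1/2}$ for our problem, and it never exceeds that value.

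We find that the loss is nearly as large as it could be. Let $n=q$. For every $\epsilon>0$ there is a constant rank at which the optimal excess risk is $O(\log n/n)$, while the computational barrier lies above $n^{-\epsilon}$. A polylogarithmic number of covariates suffices, and the noise bound may be any positive constant. We also identify what governs the barrier. If the matrix of Bayes labels has VC dimension $V$, then a convex estimator has exponent $1/(V+1)$, and for a large enough constant rank our lower bounds have exponent $1/V+O(1/V^2)$. The rank makes the problem statistically parametric, but in the worst case efficient methods gain almost nothing from it beyond a bound on the VC dimension. The lower bounds are proved for statistical queries \cite{kearns1998} and for low-degree polynomials \cite{hopkins2018}. They are not reductions from a standard complexity assumption.

The lower bounds rest on a two-sided construction. The negative Bayes labels form a thin slab whose position depends on one hidden vector of constant dimension for each row and each column. Around the slab the noise level oscillates so as to cancel all low frequencies. A few entries of a row or column then look like pure noise, while many entries are rarely near the slab together. This one estimate bounds both the moments of the data and the VC dimension. Shaping the noise to cancel a signal and hiding a subspace among Gaussian covariates are ideas from \cite{dks2017,dk2022,nasser2022}. We pass from moments to queries in the spirit of \cite{brennan2021}, and from prediction to testing with held-out entries as in \cite{ding2025}. The convex upper bound is a short combination of the estimator of \cite{alquier2019} with Haussler's packing bound \cite{haussler1995}.

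Multiple responses also bring a computational benefit. The other responses of a unit provide a surrogate for the Bayes label of a given response, and boosting turns this surrogate into a rule that uses the covariates alone. This gives polynomial-time prediction for new units with an excess risk that vanishes as $q$ grows. The argument uses conditional independence as in co-training \cite{blum1998}. Without a surrogate, the boosting method of \cite{dikl2021} stops at the noise bound.

Section \ref{sc_problem} gives the setting, the estimator and the results. Section \ref{sc_discussion} discusses their scope. The proofs are in Appendix \ref{sc_proofs}.

\section{Problem and method}
\label{sc_problem}

\subsection{Problem statement}

We observe a fixed design $X\in\R^{n\times p}$ and a response matrix $Y\in\{-1,1\}^{n\times q}$ with independent entries. Put $A=\E Y$ and $\sign(0)=1$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms, and $Y_i$ for the $i$th row of $Y$.

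\begin{assume}[Low rank and margin]
\label{as_main}
There is a matrix $M^B\in\R^{p\times q}$ of rank at most $r$ such that $S=\sign(XM^B)$ satisfies $S_{ij}A_{ij}\ge h$ for all $i,j$, where $h\in(0,1)$.
\end{assume}

Thus each Bayes label $S_{ij}$ is flipped with probability at most $(1-h)/2$. This is Massart's condition, and it implies the margin assumption of \cite{mai2023} with constant $1/h$. A predictor is any $\widehat S\in\{-1,1\}^{n\times q}$ computed from $(X,Y)$. Its risk $R(\widehat S)$ is the expected fraction of errors on an independent copy of $Y$. Its excess risk is
\[
\cE(\widehat S)=R(\widehat S)-R(S)=\frac1{nq}\sum_{i,j}|A_{ij}|\,\mathbf 1\{\widehat S_{ij}\ne S_{ij}\}.
\]

The rows of $S$ shatter a set of columns if they show every sign pattern on it. Let $\vc(S)$ be the smaller of two numbers: the largest size of a set of columns shattered by the rows, and the same quantity for $S^\top$. Homogeneous halfspaces in $\R^r$ have VC dimension $r$, so $\vc(S)\le r$.

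For $V\ge1$, let $\cM(r,V,h)$ be the class of pairs $(X,A)$ that satisfy Assumption \ref{as_main} with $\vc(S)\le V$. The choice $V=r$ adds no restriction.

\subsection{Estimation procedure}

We minimize the penalized hinge loss over a box:
\begin{equation}
\label{eq_estimator}
\widehat Z\in\operatorname*{argmin}_{Z\in[-1,1]^{n\times q}}\ \sum_{i,j}(1-Y_{ij}Z_{ij})_++\lambda\|Z\|_*,\qquad\lambda=6\sqrt{n+q},
\end{equation}
and predict $\sign(\widehat Z)$. The program is convex and does not involve $r$, $V$ or $h$. It suffices to solve it to within $1$ in objective value, which takes polynomial time.

We also consider methods that learn from averages over the units, such as moments or gradients of a loss, and then treat each unit separately.

\begin{definition}
\label{def_sq}
A statistical query (SQ) method with tolerance $\tau$ knows $X$ and adaptively chooses functions $\phi:\{1,\dots,n\}\times\{-1,1\}^q\to[-1,1]$. For each of them, an oracle that depends on the model returns a number within $\tau$ of $n^{-1}\sum_i\E\phi(i,Y_i)$. The method then chooses maps $\psi_i:\{-1,1\}^q\to\{-1,1\}^q$ and predicts $\widehat S_i=\psi_i(Y_i)$. It may be randomized, and its computation is unrestricted.
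\end{definition}

\subsection{Theoretical results}

We begin with the statistical benchmark, which is a standard consequence of \cite{srebro2004,massart2006}.

\begin{proposition}
\label{pr_erm}
Under Assumption \ref{as_main}, let $\widehat S$ minimize the number of disagreements with $Y$ among all $\sign(XM)$ with $\operatorname{rank}(M)\le r$. Then
\[
\E\,\cE(\widehat S)\le\frac{2r(p\wedge n+q)\log(16e\,nq)+2}{h\,nq}.
\]
\end{proposition}

\begin{theorem}
\label{th_upper}
There is a universal constant $C$ such that the following hold on $\cM(r,V,h)$.
\begin{itemize}
\item[(i)] The estimator \eqref{eq_estimator} satisfies $\E\,\cE(\sign\widehat Z)\le C\,[h(n\wedge q)]^{-1/(V+1)}$.
\item[(ii)] For $\tau\in[1/q,1]$, an SQ method with at most $q^2(q+1)$ queries satisfies $\E\,\cE(\widehat S)\le C\tau^{1/(V+6)}$.
\end{itemize}
\end{theorem}

These two methods use neither the rank nor the covariates, so one might expect to do much better. The next two theorems, our main results, indicate otherwise. In both, we fix $h\in(0,1)$ and integers $k\ge1$, $d\ge2k$, $r$ and $V$ such that
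\begin{equation}
\label{eq_gamma}
\gamma:=\frac1k+\frac5{k^2}+\frac{6k}d<1,\qquad r\ge4d^2,\qquad V\ge k+1.
\end{equation}
We put $N=\sqrt{nq}$, let $n\wedge q\to\infty$, and assume $p\ge\log^8N$.

\begin{theorem}
\label{th_sq}
Let $n\ge q$ and fix $\epsilon\in(0,1/2)$. There is a constant $c>0$ such that, for large $n\wedge q$, every SQ method with tolerance $N^{-1/2+\epsilon}$ and at most $N^{c\log N}$ queries has
\[
\E\,\cE(\widehat S)\ge c\,N^{-\gamma}
\]
for some model in $\cM(r,V,h)$ and some valid oracle.
\end{theorem}

\begin{theorem}
\label{th_ld}
There are a constant $c>0$ and distributions $P$ and $Q$ of $(X,Y)$ with the following properties.
\begin{itemize}
\item[(i)] Let $f$ be a polynomial in $Y$ of degree at most $c\log^2N$, whose coefficients are arbitrary square-integrable functions of $X$. For large $n\wedge q$,
\[
|\E_Pf-\E_Qf|\le2N^{-3/k}\sqrt{\operatorname{Var}_Qf}.
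\]
\item[(ii)] Suppose that a predictor satisfies $\sup_{\cM(r,V,h)}\E\,\cE(\widehat S)=o(N^{-\gamma})$. Then one call to it and $O(nq)$ further operations distinguish $P$ from $Q$, with both error probabilities tending to zero.
\end{itemize}
\end{theorem}

Taking $k=V-1$ and $d=6k^3$ gives $\gamma=1/k+6/k^2<1/(k-6)$ when $k\ge7$. This yields the following summary.

\begin{corollary}
\label{co_square}
Fix $h\in(0,1)$, $V\ge8$ and $r\ge144V^6$. Let $n=q\to\infty$ and $p\ge\log^8n$. The worst-case expected excess risk over $\cM(r,V,h)$ is
\begin{itemize}
\item $O(\log n/n)$ for exhaustive search;
\item $O(n^{-1/(V+1)})$ for the polynomial-time estimator \eqref{eq_estimator};
\item $\Omega(n^{-1/(V-7)})$ for every SQ method with tolerance $n^{-1/2+\epsilon}$ and polynomially many queries.
\end{itemize}
Moreover, any predictor with rate $O(n^{-1/(V-7)})$ solves the testing problem of Theorem \ref{th_ld}.
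\end{corollary}

\begin{remark}
\label{rm_rank}
Suppose that only the rank is restricted, so that $V=r$. For large $r$, take $k=\lfloor(r/144)^{1/4}\rfloor$ and $d=6k^2$. Then $\gamma=2/k+5/k^2=O(r^{-1/4})$. Hence every fixed rate $n^{-a}$, $a>0$, falls beyond the barrier at some constant rank.
\end{remark}

\begin{remark}
For $n=q$, the tolerance in Theorem \ref{th_sq} is almost the sampling error of an average. The obstacle is the number of queries. Querying the risk of every candidate $\sign(XM)$ gives excess risk at most $\tau$, which is far below $N^{-\gamma}$ when $\gamma$ and $\epsilon$ are small. Together with Theorem \ref{th_upper}(ii), we obtain an unconditional statement: in the setting of Corollary \ref{co_square}, the best exponent of SQ methods with polynomially many queries is $\Theta(1/V)$.
\end{remark}

\subsection{Dealing with new units}

Now let the units $(x,y^1,\dots,y^q)$ be i.i.d. The row vector $x$ has an arbitrary distribution on rational vectors of dimension $p$ and bit length at most $b$. Given $x$, the responses are independent. We assume that
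\[
f_j(x)\,\E[y^j\mid x]\ge h,\qquad f_j(x)=\sign((xM^B)_j),\qquad\operatorname{rank}(M^B)\le r.
\]
A rule $g=(g_1,\dots,g_q)$ sees only the covariates of a new unit. Its excess risk is
\[
\cE_{\rm new}(g)=\frac1q\sum_{j=1}^q\big[\PP(g_j(x)\ne y^j)-\PP(f_j(x)\ne y^j)\big].
\]

\begin{theorem}
\label{th_new}
Let $h$ be fixed and known. For every $\epsilon\in(0,1)$, an algorithm using $\operatorname{poly}(p,q,1/\epsilon)$ units and $\operatorname{poly}(p,q,b,1/\epsilon)$ time returns a rule $g$ with
\[
\E\,\cE_{\rm new}(g)\le C_h\,q^{-1/(r+1)}+\epsilon,
\]
where $C_h$ depends only on $h$. If the number of units and the time may also be polynomial in $2^q$, the bound improves to $C_h\,r\log(q+1)/q+\epsilon$.
\end{theorem}

\begin{remark}
A term that does not vanish with the sample size is necessary. Assume that learning with errors is subexponentially hard. By \cite{dkmr2022}, for a small constant noise bound and $p\to\infty$, no polynomial-time method for one response has excess risk below some constant $c>0$. Add a constant covariate and $q-1$ constant responses. The rank is then at most two, and the bound becomes $c/q$. For fixed $q$, the second bound of Theorem \ref{th_new} is thus optimal up to a factor of order $r\log(q+1)$.
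\end{remark}

\section{Discussion and conclusion}
\label{sc_discussion}

Low rank and a margin condition give a fast rate statistically. Our results indicate that they do not give it efficiently, and they locate the attainable exponent at $1/V+O(1/V^2)$. In particular, a polynomial-time Langevin or variational method with excess risk of order $r(p+q)/(nq)$, up to logarithms, over this class would solve the testing problem of Theorem \ref{th_ld} with $n=q$ and polylogarithmic $p$.

The lower bounds concern restricted models of computation. The general conjecture that low-degree hardness implies polynomial-time hardness has counterexamples \cite{mao2026}. Theorem \ref{th_ld} should therefore be read as evidence about unrestricted algorithms. Theorem \ref{th_sq} bounds the prediction error directly and uses no conjecture. A reduction from a standard assumption at constant rank remains open.

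The ranks in \eqref{eq_gamma} are large, and we have not optimized them. In terms of the rank alone, a gap remains between the exponents $1/(r+1)$ and $O(r^{-1/4})$.

In the hard instances, $A_{ij}$ is one known function of the score $(XM^B)_{ij}$, the same for all entries. Knowing the link therefore does not remove the difficulty. This link is not monotone, and we claim nothing about logistic or other monotone links. It would be useful to find the weakest condition on the noise that restores an efficient fast rate.

\appendix
\section{Proofs}
\label{sc_proofs}

We use the following published results.
\begin{itemize}
\item[(F1)] \emph{Warren's bound, see \cite{srebro2004}.} If $u\ge v$, then $u$ polynomials of degree at most two in $v$ real variables take at most $(16eu/v)^v$ sign patterns in $\{-,0,+\}^u$.
\item[(F2)] \emph{Haussler \cite{haussler1995}.} Let $\epsilon\in(0,1]$. In a set of sign vectors of VC dimension at most $V$, a subset whose members differ pairwise in more than a fraction $\epsilon$ of the coordinates has at most $e(V+1)(2e/\epsilon)^V$ elements.
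\item[(F3)] \emph{Dasgupta and Gupta \cite[Lemma 2.2]{dasgupta2003}.} Let $u$ be a uniform unit vector in $\R^d$, let $\Pi$ be an orthogonal projector of rank $d'<d$, and let $t\in(0,1)$. Then $\PP(\|\Pi u\|^2\le td'/d)\le(et)^{d'/2}$.
\item[(F4)] \emph{Diakonikolas, Kane and Tzamos \cite{dkt2021}.} Suppose that the labels of a halfspace in $\R^p$ are flipped with probabilities $\eta(x)\le\eta<1/2$. For any distribution of $x$ with bit length at most $b$, an algorithm using $\operatorname{poly}(p,1/\epsilon)$ examples and $\operatorname{poly}(p,b,1/\epsilon)$ time returns, with high probability, a classifier with error at most $\eta+\epsilon$.
\end{itemize}
We also use two standard facts. The unit sphere of $\R^d$ has a $1/4$-net of size at most $9^d$. The norm of a matrix $W$ is at most twice the maximum of $u^\top Wv$ over two such nets.

For $Z\in[-1,1]^{n\times q}$ put
\[
\cL(Z)=\langle A,S-Z\rangle=\sum_{i,j}|A_{ij}|\,|S_{ij}-Z_{ij}|,
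\qquad\text{so that}\qquad nq\,\cE(\sign Z)\le\cL(Z).
\]

\begin{lemma}
\label{le_approx}
If $\vc(S)\le V$ and $\epsilon\in(0,1]$, there is a sign matrix $\bar Z$ of rank at most $\epsilon^{-V}$ with $\cL(\bar Z)\le60\epsilon\,nq$.
\end{lemma}

\begin{proof}
If $4e^2\epsilon>1$, take the all-ones matrix. Otherwise assume, by transposing, that the rows have VC dimension at most $V$. Choose a maximal set of rows that differ pairwise in more than a fraction $4e^2\epsilon$ of the coordinates. By (F2), it has at most $e(V+1)(2e\epsilon)^{-V}\le\epsilon^{-V}$ elements. Replace each row by a nearest member of this set. Then $\cL(\bar Z)\le8e^2\epsilon\,nq$.
\end{proof}

\subsection{Proof for Proposition \ref{pr_erm}}

The entries of $XM$ are quadratic polynomials in $v=r(p\wedge n+q)$ variables, obtained by factorizing either $M$ or $XM$. By (F1), the number $F$ of candidates satisfies $\log F\le v\log(16e\,nq)$. This is trivially true also when $nq<v$.

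Let a candidate $S'$ differ from $S$ in $u\ge1$ entries, and put $\Delta=nq\,\cE(S')\ge hu$. It can be selected only if the sum of $S_{ij}Y_{ij}$ over these entries is at most zero. By Hoeffding's inequality, this has probability at most $e^{-\Delta^2/(2u)}\le e^{-h\Delta/2}$. Hence $\PP(nq\,\cE(\widehat S)\ge t)\le Fe^{-ht/2}$. Integration gives $nq\,\E\,\cE(\widehat S)\le2(\log F+1)/h$. \qed

\subsection{Proof for Theorem \ref{th_upper}}

\begin{proof}[\bf Proof of (i)]
We use only that the $Y_{ij}$ are independent, lie in $[-1,1]$ and satisfy $S_{ij}A_{ij}\ge h$. Put $\nu=n\wedge q$ and $W=Y-A$. We may assume $h\nu\ge1$. Hoeffding's inequality on two nets gives
\[
\PP(\|W\|>\lambda)\le9^{n+q}e^{-9(n+q)/2}\le e^{-2(n+q)}.
\]
Work on the event $\|W\|\le\lambda$.

Take $\bar Z$ from Lemma \ref{le_approx} with $\epsilon=(h\nu)^{-1/(V+1)}$. Let $L$ be its rank, and put $\Delta=\widehat Z-\bar Z$. On the box the hinge loss equals $1-Y_{ij}Z_{ij}$. Comparing the objective at $\widehat Z$ and at $\bar Z$ therefore gives
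\[
\cL(\widehat Z)-\cL(\bar Z)\le\lambda\big(\|\Delta\|_*+\|\bar Z\|_*-\|\widehat Z\|_*\big)+1.
\]
We use the usual decomposition \cite{recht2010}. Let $\Delta_2$ be the projection of $\Delta$ on the orthogonal complements of the column and row spaces of $\bar Z$, and let $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at most $2L$, $\|\Delta_1\|_F\le\|\Delta\|_F$, and $\|\widehat Z\|_*\ge\|\bar Z\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. So the term in parentheses is at most $2\sqrt{2L}\|\Delta\|_F$.

By the margin condition,
\[
\|\Delta\|_F^2\le2\sum_{i,j}|\Delta_{ij}|\le\frac2h\big(\cL(\widehat Z)+\cL(\bar Z)\big).
\]
It follows that
\[
\cL(\widehat Z)-\cL(\bar Z)\le\tfrac12\big(\cL(\widehat Z)+\cL(\bar Z)\big)+8\lambda^2L/h+1.
\]
Thus $\cL(\widehat Z)\le3\cL(\bar Z)+16\lambda^2L/h+2$. Since $\lambda^2\le72nq/\nu$ and $L/(h\nu)\le\epsilon$, the right side is at most $C\epsilon\,nq$. The excluded event adds at most $e^{-2(n+q)}\le\epsilon$ to the expected excess risk.
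\end{proof}

\begin{proof}[\bf Proof of (ii)]
Put $\epsilon=\tau^{1/(V+6)}$. For an orthogonal projector $\Pi$ on $\R^q$, let $\zeta(y)$ be a maximizer of
\[
\langle y,\zeta\rangle-\frac{\|\Pi\zeta\|^2}{2\epsilon^2}\qquad\text{over }\zeta\in[-1,1]^q.
\]
Write $\zeta_i=\zeta(Y_i)$, and let $\Phi(\Pi)\in[0,q]$ be the average over $i$ of the expected maximum. With $q^2$ queries we obtain a symmetric matrix $\widehat\Sigma$ within $\tau q$, in operator norm, of $\Sigma=n^{-1}\sum_i\E\zeta_i\zeta_i^\top$.

Start from $\Pi=\mathbf I_q$. If $\Pi\widehat\Sigma\Pi$ has an eigenvalue above $2\tau q$, with unit eigenvector $u$, replace $\Pi$ by $\Pi-uu^\top$ and repeat. Each replacement raises $\Phi$ by at least $u^\top\Sigma u/(2\epsilon^2)\ge\tau q/(2\epsilon^2)$. The process stops after at most $q$ replacements, and at that point
\[
\operatorname{rank}(\mathbf I_q-\Pi)\le2\epsilon^2/\tau\le2\epsilon^2q,\qquad\|\Pi\Sigma\Pi\|\le3\tau q.
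\]
We output $\psi_i=\sign\circ\,\zeta$.

Take $\bar Z$ from Lemma \ref{le_approx}. First-order optimality gives $\langle Y_i,\bar Z_i-\zeta_i\rangle\le\epsilon^{-2}\langle\Pi\zeta_i,\bar Z_i\rangle$. The rows $\bar Z_i$ have norm $\sqrt q$ and lie in a subspace of dimension at most $\epsilon^{-V}$. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_i\E\langle Y_i,\bar Z_i-\zeta_i\rangle\le\epsilon^{-2}\sqrt q\,\sqrt{3\tau q\,\epsilon^{-V}}=\sqrt3\,\epsilon q.
\]
The maximum is nonnegative, so $\|\Pi\zeta_i\|^2\le2\epsilon^2q$. With $W=Y-A$, this gives
\[
\E\langle W_i,\zeta_i\rangle\le\sqrt q\,\E\|(\mathbf I_q-\Pi)W_i\|+\epsilon\sqrt{2q}\,\E\|W_i\|\le2\sqrt2\,\epsilon q.
\]
The matrix $Z$ with rows $\zeta_i$ therefore satisfies $\E\cL(Z)\le\cL(\bar Z)+5\epsilon\,nq\le65\epsilon\,nq$.
\end{proof}

\subsection{The hard instances}
\label{sc_instances}

From here to the end of Appendix \ref{sc_ld}, constants may depend on $h$, $k$ and $d$, and $n\wedge q$ is large. Put
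\[
\eta=\frac{1-h}2,\qquad\mu=1-\eta,\qquad\omega=\frac\eta4,\qquad\theta=N^{-1-5/k},
\]
\[
\sigma=\frac{N^{-6k/d}}{3\sqrt k},\qquad s=4\theta^{-1/k},\qquad\delta=\frac\sigma{\sqrt2\,s}=\frac{N^{-\gamma}}{12\sqrt{2k}}.
\]

\begin{lemma}
\label{le_directions}
There are unit vectors $u_1,\dots,u_{nq}\in\R^d$ such that the Gram matrix of any $k$ or fewer of them has smallest eigenvalue at least $\sigma^2$.
\end{lemma}

\begin{proof}
Draw the vectors independently and uniformly, and put $\rho=\sqrt k\,\sigma$. Apply (F3) with $d'=d-k+1\ge d/2$. A given vector lies within $\rho$ of the span of $k-1$ given others with probability at most
\[
(2e\rho^2)^{d'/2}\le(3\rho)^{d'}\le N^{-3k}.
\]
There are at most $(nq)^k=N^{2k}$ such events, so with positive probability none occurs. In that case every combination of at most $k$ vectors satisfies $\|\sum_lc_lu_l\|\ge\rho\max_l|c_l|\ge\sigma\|c\|$.
\end{proof}

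We fix these vectors. The next lemma gives the profile of the mean across the slab.

\begin{lemma}
\label{le_profile}
There is an even function $\xi:\R\to[-1,1]$ such that $\int|\xi|\le8$, $|\xi+\mathbf 1_{(-1,1)}|\le\omega$ everywhere, and the Fourier transform $\widehat\xi$ vanishes on $[-\omega,\omega]$.
\end{lemma}

\begin{proof}
The Fej\'er kernel $F_a$ is the probability density with $\widehat F_a(\zeta)=(1-|\zeta|/a)_+$. Let $K=2F_{2\omega}-F_\omega$ be the de la Vall\'ee Poussin kernel. Then $\int|K|\le3$. Its transform is nonnegative, equals one on $[-\omega,\omega]$, vanishes outside $[-2\omega,2\omega]$, and has integral $3\omega$. Fourier inversion gives $|K|\le\omega/2$. It also gives $K\ge0$ on $[-2,2]$, because $4\omega<\pi/2$. The function $\xi=K*\mathbf 1_{(-1,1)}-\mathbf 1_{(-1,1)}$ has all the stated properties.
\end{proof}

The following estimate for a single row or column is the key step.

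\begin{lemma}
\label{le_line}
Let $g\sim\mathcal N(0,\mathbf I_d/2)$ or $g\sim\mathcal N(0,\mathbf I_d)$. Let $J$ be a nonempty set of indices, and put $T_j=(\langle g,u_j\rangle+c_j)/\delta$ for arbitrary real numbers $c_j$. Then
\[
\Big|\E\prod_{j\in J}\xi(T_j)\Big|\le\theta.
\]
If $|J|=k$, then also $\PP(|T_j|<1\text{ for all }j\in J)\le5^{-k}\theta$.
\end{lemma}

\begin{proof}
Suppose that $|J|\le k$. By Lemma \ref{le_directions}, the Gaussian vector $(T_j)_{j\in J}$ has covariance at least $\sigma^2\mathbf I/(2\delta^2)=s^2\mathbf I$. It therefore has the law of $(w_j+sZ_j)_{j\in J}$, where the $Z_j$ are independent standard normal variables, independent of $w$. Given $w$, the expectations and probabilities factorize.

For every real $w$, Lemma \ref{le_profile} and the bound $|\widehat\xi|\le8$ give
\[
|\E\xi(w+sZ)|\le\frac8{2\pi}\int_{|\zeta|>\omega}e^{-s^2\zeta^2/2}\,d\zeta\le\frac4s\,e^{-s^2\omega^2/2}\le\theta.
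\]
The last step holds because $s$ grows as a power of $N$. This proves the first claim for $|J|\le k$.

The density of $w+sZ$ is at most $1/(s\sqrt{2\pi})$. Hence
\[
\E|\xi(w+sZ)|\le\frac4s=\theta^{1/k},\qquad\PP(|w+sZ|<1)\le\frac{\theta^{1/k}}5.
\]
The second inequality proves the second claim. If $|J|>k$, keep $k$ of the factors, bound the others by one, and use the first inequality.
\end{proof}

We now define the random model. Let $m=\lceil\log^4N\rceil$. Draw, all independently,
\[
z_1,\dots,z_n\sim\mathcal N(0,\mathbf I_m),\qquad b_1,\dots,b_q\sim\mathcal N(0,\mathbf I_d),
\]
and a uniformly random $U\in\R^{m\times d}$ with orthonormal columns. The vectors $z=(z_i)$ are public, and $(U,b)$ is hidden. Put
\[
t_{ij}=\langle U^\top z_i,u_j\rangle+\langle u_i,b_j\rangle,\qquad\xi_{ij}=\xi(t_{ij}/\delta),\qquad G=\{(i,j):|t_{ij}|<\delta\}.
\]
Row $i$ of $X$ lists the constant $1$ and all monomials of degree two in $(z_i,u_i)$, followed by zeros. This is possible because $1+\binom{m+d+1}2\le\log^8N\le p$. For $a\in\{1,1-\omega\}$, define the mean matrix
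\[
A^{(a)}_{ij}=\mu(1+2a\xi_{ij}).
\]

\begin{lemma}
\label{le_model}
For both values of $a$, the pair $(X,A^{(a)})$ satisfies Assumption \ref{as_main}, and $S_{ij}=-1$ exactly on $G$. With probability at least $1-1/N$, both pairs belong to $\cM(r,V,h)$. Moreover $\delta/2\le\PP((i,j)\in G)\le\delta$, and $|G|\ge nq\delta/4$ with probability tending to one.
\end{lemma}

\begin{proof}
\emph{Rank.} As a polynomial in $(z_i,u_i)$, the score $t_{ij}^2-\delta^2$ is a linear combination of $1$ and the $d(2d+1)$ monomials of degree two in $(U^\top z_i,u_i)$. Its coefficients depend only on $j$. So the score equals $(XM^B)_{ij}$ for a matrix of rank at most $2d^2+d+1\le r$. It is negative exactly on $G$.

\emph{Margin.} Outside $G$ we have $|\xi_{ij}|\le\omega$, so $A^{(a)}_{ij}\in[1-3\eta/2,1-\eta/2]\subset[h,1]$. On $G$ we have $a\xi_{ij}\in[-1,-1+2\omega]$, so $A^{(a)}_{ij}\in[-\mu,-\mu+\eta]=[-\mu,-h]$.

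\emph{VC dimension.} The vectors $U^\top z_i$ are i.i.d.\ $\mathcal N(0,\mathbf I_d)$, so rows and columns play symmetric roles in the law of $(t_{ij})$. We may therefore assume $n\le N$. Fix a set $J$ of $k+2$ columns and put $B=\binom{k+2}2\le5^k$. Call a row heavy if at least $k$ of its entries in $J$ belong to $G$. Given $(U,b)$, the rows are independent. By Lemma \ref{le_line}, each is heavy with probability at most $B5^{-k}\theta\le\theta$. Shattering $J$ requires at least $B$ heavy rows. Hence the probability that some $J$ is shattered is at most
\[
q^{k+2}(n\theta)^B\le N^{2(k+2)-5B/k}\le N^{-(k+2)/2}\le1/N.
\]

\emph{Size of $G$.} Each $t_{ij}$ is $\mathcal N(0,2)$, which gives the bounds on $\PP((i,j)\in G)$. Two entries in different rows and different columns are independent. Two distinct entries in one row or column are jointly Gaussian with correlation at most $1/2$ in absolute value, so both lie in $G$ with probability $O(\delta^2)$. Thus
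\[
\operatorname{Var}|G|\le nq\delta+O\big(nq(n+q)\delta^2\big)=o\big((nq\delta)^2\big),
\]
and Chebyshev's inequality applies.
\end{proof}

For a set $H$ of entries, put $\Xi_H(z)=\E_{U,b}\prod_{(i,j)\in H}\xi_{ij}$.

\begin{lemma}
\label{le_moment}
If $H$ is nonempty and meets exactly $v$ rows and $w$ columns, then
\[
\E_z\Xi_H^2\le\min\{\theta^{2w},\ \theta^{2v}+\pi_0\},\qquad\pi_0=81^de^{-m/32}.
\]
\end{lemma}

\begin{proof}
Given $(z,U)$, the columns are independent. Lemma \ref{le_line} with $g=b_j$ gives a factor $\theta$ for each column met by $H$. So $|\Xi_H|\le\theta^w$.

For the other bound, let $(U',b')$ be an independent copy of $(U,b)$, and define $\xi'_{ij}$ from it with the same $z$. Then $\E_z\Xi_H^2=\E\prod_H\xi_{ij}\xi'_{ij}$. Given $(U,b,U',b')$, the rows are independent.

If $\|U^\top U'\|\le1/2$, the vector $(U^\top z_i,U'^\top z_i)$ has covariance at least $\mathbf I_{2d}/2$. It has the law of $(g,g')$ plus an independent remainder, where $g$ and $g'$ are independent $\mathcal N(0,\mathbf I_d/2)$. Condition on the remainder and apply Lemma \ref{le_line} twice. Each row met by $H$ contributes a factor of at most $\theta^2$.

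If $\|U^\top U'\|>1/2$, bound the product by one. Two independent uniform unit vectors in $\R^m$ have inner product above $1/4$ with probability at most $e^{-m/32}$. A union bound over two nets gives $\PP(\|U^\top U'\|>1/2)\le\pi_0$.
\end{proof}

Let $P$ be the law of $(z,Y)$ when $Y$ has independent entries with mean $A^{(1)}$, given $(z,U,b)$. Under $Q$, the vectors $z$ have the same law, and the entries of $Y$ are i.i.d.\ with mean $\mu$, independent of $z$. As $X$ is a function of $z$, these define laws of $(X,Y)$. The functions
\[
\chi_H(Y)=\prod_{(i,j)\in H}\frac{Y_{ij}-\mu}{\sqrt{1-\mu^2}}
\]
form an orthonormal basis for functions of $Y$ under $Q$. With $\kappa=2\mu/\sqrt{1-\mu^2}$, we have
\begin{equation}
\label{eq_chi}
\E_P[\chi_H\mid z,U,b]=\kappa^{|H|}\prod_{(i,j)\in H}\xi_{ij}.
\end{equation}

\subsection{Proof for Theorem \ref{th_sq}}

We use the random model $(X,A^{(1)})$. Note that $q\le N\le n$. Let $\ell$ be the largest even integer with $(1+\kappa^2)^\ell\le N^{4/k}$. It is of order $\log N$.

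\emph{Step 1: a few rows look like noise.} For a set $I$ of rows, define $\Gamma_I(z)\ge0$ by
\[
\Gamma_I(z)^2=\sum_H\kappa^{2|H|}\,\Xi_H(z)^2,
\]
where $H$ runs over the sets that meet exactly the rows in $I$. In particular $\Gamma_\emptyset=1$. Let $1\le|I|\le\ell$. Since $\pi_0\le\theta^{2\ell}$, the geometric mean of the two bounds in Lemma \ref{le_moment} gives $\E\,\Xi_H^2\le2\theta^{|I|+w}$. Summing column by column,
\begin{equation}
\label{eq_rows}
\E\,\Gamma_I^2\le2\theta^{|I|}\Big[\big(1+\theta(1+\kappa^2)^\ell\big)^q-1\Big]\le2\theta^{|I|}\big[\exp(N^{-1/k})-1\big]\le N^{-|I|}.
\end{equation}

\emph{Step 2: one query.} Fix $z$ and a query $\phi$, which may depend on $z$. Put
\[
\Delta_i(U,b)=\tfrac12\big(\E_P[\phi(i,Y_i)\mid z,U,b]-\E_Q[\phi(i,Y_i)\mid z]\big)\in[-1,1].
\]
Expand $\phi(i,\cdot)=\sum_Jc_{iJ}\chi_{\{i\}\times J}$, where $\sum_Jc_{iJ}^2\le1$. By \eqref{eq_chi},
\[
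2\Delta_i=\sum_{J\ne\emptyset}c_{iJ}\,\kappa^{|J|}\prod_{j\in J}\xi_{ij}.
\]
The Cauchy--Schwarz inequality then gives $|\E_{U,b}\prod_{i\in I}\Delta_i|\le\Gamma_I(z)$.

Given $(U,b)$, let $e_1,\dots,e_n$ be independent signs with means $\Delta_i$. For $\mathbf i\in\{1,\dots,n\}^\ell$, let $I(\mathbf i)$ be the set of indices that appear an odd number of times. By Jensen's inequality,
\[
\E_{U,b}\Big(\frac1n\sum_i\Delta_i\Big)^\ell\le\E_{U,b,e}\Big(\frac1n\sum_ie_i\Big)^\ell\le n^{-\ell}\sum_{\mathbf i}\Gamma_{I(\mathbf i)}(z).
\]
The right side does not depend on $\phi$. By \eqref{eq_rows}, its mean over $z$ is at most $n^{-\ell}\sum_{\mathbf i}N^{-|I(\mathbf i)|/2}$. This is the $\ell$th moment of the average of $n$ i.i.d.\ signs with mean $N^{-1/2}$. By the sub-Gaussian moment bound, it is at most
\[
\big(N^{-1/2}+C\sqrt{\ell/n}\big)^\ell\le\big(C'\sqrt{\ell/N}\big)^\ell.
\]
Now apply Markov's inequality. Over $(z,U,b)$, the value of the query differs from its value under $Q$ by more than $N^{-1/2+\epsilon}$ with probability at most $(2C'\sqrt\ell\,N^{-\epsilon})^\ell\le N^{-\epsilon\ell/2}$.

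\emph{Step 3: all queries.} Let the oracle return the value under $Q$ whenever this is a valid answer, and the true value otherwise. Consider the run in which every answer is the value under $Q$. Its queries and its output $(\psi^0_i)$ depend only on $z$ and on the random seed of the method. With at most $N^{\epsilon\ell/4}$ queries, Step 2 shows that the actual run equals this run with probability at least $1-1/N$.

\emph{Step 4: the error of that run.} Given $(z,U)$, the pairs $(S_{ij},Y_{ij})$, $j\le q$, are independent. For both values of $y$,
\[
\PP(S_{ij}=-1,\,Y_{ij}=y\mid z,U)\le\delta<(1-\delta)\frac\eta4\le\PP(S_{ij}=1,\,Y_{ij}=y\mid z,U).
\]
So the best guess of $S_{ij}$ from $(z,U,Y_i)$ is always $1$. Every guess, including $\psi_i^0(Y_i)_j$, is therefore wrong with probability at least $\PP((i,j)\in G)\ge\delta/2$. The mean excess risk of $(\psi_i^0)$ is thus at least $h\delta/2$.

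Discard the event that the two runs differ and the event that the model is outside $\cM(r,V,h)$. As $\cE\le1$ and $\gamma<1$, the remaining contribution is at least $h\delta/2-2/N\ge h\delta/4$. Some model in the class therefore has $\E\,\cE(\widehat S)\ge h\delta/4$. \qed

\subsection{Proof for Theorem \ref{th_ld}}
\label{sc_ld}

\begin{proof}[\bf Proof of (i)]
Let $D=(2\log N/(\kappa k))^2$, and write $f=\sum_{|H|\le D}f_H(z)\chi_H$. We have $\sum_{H\ne\emptyset}\E f_H^2\le\operatorname{Var}_Qf$. By \eqref{eq_chi} and the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}
\label{eq_sum}
\sum_{1\le|H|\le D}\kappa^{2|H|}\,\E\,\Xi_H^2\le4N^{-6/k}.
\end{equation}

Let $v$ be the larger of the numbers of rows and columns met by $H$. Lemma \ref{le_moment} gives $\E\,\Xi_H^2\le\theta^{2v}+\pi_0$. For given $v$, there are at most $n^vq^v=N^{2v}$ choices of these rows and columns. Within them, there are at most $v^{2l}/l!$ sets of $l$ entries. Since $l!\le D^l$ for $l\le D$,
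\[
\sum_{l\le D}\frac{(\kappa v)^{2l}}{l!}\le\sum_{l\ge0}\frac{(\kappa v\sqrt D)^{2l}}{(l!)^2}\le e^{2\kappa v\sqrt D}=N^{4v/k}.
\]
The terms $\theta^{2v}$ therefore contribute at most
\[
\sum_{v\ge1}\big(N^2\theta^2N^{4/k}\big)^v=\sum_{v\ge1}N^{-6v/k}\le2N^{-6/k}.
\]
The terms $\pi_0$ contribute at most
\[
\pi_0(1+\kappa^2N^2)^D\le\exp\big(-\tfrac1{32}\log^4N+O(\log^3N)\big).
\]
This proves \eqref{eq_sum}.
\end{proof}

\begin{proof}[\bf Proof of (ii)]
Put each entry in a held-out set $T$, independently with probability $\omega$. Form $\widetilde Y$ from $Y$ by replacing the entries in $T$ with fresh signs of mean $\mu$. Run the predictor on $(X,\widetilde Y)$, and let $\widehat G$ be the set of entries predicted to be $-1$. Decide for $P$ if
\[
\sum_{(i,j)\in\widehat G\cap T}Y_{ij}\le-t_0,\qquad t_0=\frac{\omega h\,nq\delta}{16}.
\]
Note that $t_0\to\infty$.

Under $Q$, given $(X,T,\widetilde Y,\widehat G)$, the held-out entries are i.i.d.\ with mean $\mu$. If $l=|\widehat G\cap T|$ is zero, the test decides for $Q$. Otherwise Hoeffding's inequality bounds its error probability by $\exp(-(t_0+\mu l)^2/(2l))\le e^{-2\mu t_0}$.

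Under $P$, given $(z,U,b)$, the entries of $\widetilde Y$ are independent with mean $A^{(1-\omega)}$. By Lemma \ref{le_model}, this model is in $\cM(r,V,h)$ with probability tending to one. Since $|\widehat G\triangle G|\le nq\,\cE(\widehat S)/h$, the assumption on the predictor and Markov's inequality give $|\widehat G\triangle G|\le t_0$ with probability tending to one.

Given $(z,U,b)$, the sum $\sum_{G\cap T}Y_{ij}$ has mean at most $-\omega h|G|$ and variance at most $|G|$. By Lemma \ref{le_model} and Chebyshev's inequality, it is at most $-\omega h|G|/2\le-2t_0$ with probability tending to one. Replacing $G$ by $\widehat G$ changes it by at most $t_0$, so the test decides for $P$.
\end{proof}

\subsection{Proof for Theorem \ref{th_new}}

We first show how to learn from a surrogate label.

\begin{lemma}
\label{le_boost}
Let $f$ be a halfspace. Let $(x,y,T)$ be a random triple with $y,T\in\{-1,1\}$ and $f(x)\E[y\mid x]\ge h$, such that $T$ and $y$ are independent given $x$. Put $\epsilon_0=\PP(T\ne f(x))$, which need not be known. From $\operatorname{poly}(p,1/\epsilon)$ copies, one can compute in $\operatorname{poly}(p,b,1/\epsilon)$ time a classifier $g$ with
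\[
\E\,\PP(g(x)\ne f(x))\le17\epsilon_0/h+7\epsilon.
\]
\end{lemma}

\begin{proof}
Let $\varphi(u)=\log(1+e^{-u})$ and $w(u)=1/(1+e^u)$. Then $\varphi'=-w$, $\varphi''\le w$ and $w(u+v)\le e^{|v|}w(u)$. Hence
\begin{equation}
\label{eq_taylor}
\varphi(u+v)\le\varphi(u)-vw(u)+v^2w(u)\qquad\text{for }|v|\le1/8.
\end{equation}
Put $a(x)=f(x)\E[y\mid x]\in[h,1]$. We build scores $F_t$, starting from $F_0=0$, and write
\[
w_t=w(TF_t(x)),\qquad W_t=\E w_t,\qquad\Phi_t=\E[a(x)\varphi(TF_t(x))].
\]

In round $t$, compute an estimate $\widehat W_t$ of $W_t$ to within $\epsilon$, and stop if $\widehat W_t\le2\epsilon$. Otherwise $W_t>\epsilon$, so we can efficiently draw triples and accept each with probability $w_t$. By conditional independence, acceptance does not change the law of $y$ given $x$. Thus (F4) yields a classifier $g_t$ with error at most $(1-h)/2+h/4$ on the accepted distribution. This means that
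\[
\E[w_t\,a(x)f(x)g_t(x)]=\E[w_t\,y\,g_t(x)]\ge hW_t/2.
\]
Replacing $f(x)$ by $T$ costs at most $2\epsilon_0$. Set $F_{t+1}=F_t+hg_t/8$. If $W_t\ge8\epsilon_0/h$, then \eqref{eq_taylor} gives
\[
\Phi_{t+1}\le\Phi_t-\frac h8\cdot\frac{hW_t}4+\frac{h^2}{64}W_t\le\Phi_t-\frac{h^2\epsilon}{64}.
\]

Since $\Phi_0<1$ and $\Phi_t\ge0$, within $\lceil64/(h^2\epsilon)\rceil$ rounds we either stop or meet a round with $W_t<8\epsilon_0/h$. Output $g=\sign F_t$ for the round with the smallest $\widehat W_t$. In that round $W_t\le8\epsilon_0/h+3\epsilon$. As $w_t\ge1/2$ whenever $g(x)\ne T$,
\[
\PP(g(x)\ne f(x))\le2W_t+\epsilon_0\le17\epsilon_0/h+6\epsilon.
\]
By repetition and validation on fresh data, all estimation, sampling and learning steps succeed within polynomial resources with total failure probability at most $\epsilon$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th_new}]
We apply Lemma \ref{le_boost} to each response. The excess risk of $g_j$ is at most $\PP(g_j(x)\ne f_j(x))$. It therefore suffices to build surrogates $T_j$ that do not use $y^j$, and to bound the average of $\epsilon_j=\PP(T_j\ne f_j(x))$. We rescale $\epsilon$ at the end.

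\emph{First bound.} Place the responses of the unit in the first row of a $q\times q$ matrix, and fill the other rows with $q-1$ fresh units. Set entry $(1,j)$ to zero, and set every other entry to zero independently with probability $1/2$. Compute \eqref{eq_estimator} and let $T_j=\sign\widehat Z_{1j}$. Given $x$, this is independent of $y^j$.

Suppose for a moment that entry $(1,j)$ is treated like all the others. Given the covariates, the entries are then independent, lie in $[-1,1]$ and have margin $h/2$. By the proof of Theorem \ref{th_upper}(i), the expected fraction of wrong signs is at most $(2C/h)(hq/2)^{-1/(r+1)}$. By exchangeability, the same bound holds for the first row. Conditioning on the erasure of entry $(1,j)$ at most doubles the probability of an error there. Hence $q^{-1}\sum_j\epsilon_j\le C_hq^{-1/(r+1)}$.

\emph{Second bound.} Let $\mathcal F$ be the set of vectors $(f_1(x),\dots,f_q(x))$. By Sauer's lemma, $|\mathcal F|\le(q+1)^r$. For the analysis only, consider exponential weights. Draw $v\in\mathcal F$ with probability proportional to $\exp(\frac h2\sum_{l<j}v_ly^l)$, and set $T_j^*=v_j$.

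Fix $x$, and let $\rho_j$ be the probability that $T_j^*\ne f_j(x)$ given $y^1,\dots,y^{j-1}$. The sums
\[
B_j=\sum_{v\in\mathcal F}\exp\Big(\frac h2\sum_{l<j}(v_l-f_l(x))y^l\Big)
\]
satisfy $B_1=|\mathcal F|$, $B_{q+1}\ge1$ and $B_{j+1}/B_j=1+\rho_j(e^{-hf_j(x)y^j}-1)$. Hoeffding's lemma gives $\E[e^{-hf_j(x)y^j}\mid x]\le e^{-h^2/2}\le1-h^2/3$. Take logarithms, use $\log(1+u)\le u$, take expectations and sum over $j$. This gives
\[
\sum_j\PP(T_j^*\ne f_j(x))\le3r\log(q+1)/h^2.
\]

Let $\bar R_j=\PP(f_j(x)\ne y^j)$. The best function of the other $q-1$ responses predicts $y^j$ at least as well as $T_j^*$, so its error is at most $\bar R_j+\PP(T_j^*\ne f_j(x))$. Let $T_j$ be the empirical risk minimizer among all such functions, computed from $O(2^q/\epsilon^2)$ separate units by a majority vote in each of the $2^{q-1}$ cells. Its expected error is within $\epsilon$ of the best. By conditional independence, $h\epsilon_j\le\PP(T_j\ne y^j)-\bar R_j$. Therefore
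\[
\frac1q\sum_j\E\,\epsilon_j\le\frac{3r\log(q+1)}{h^3q}+\frac\epsilon h,
\]
which proves the second bound.
\end{proof}

\end{document}
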